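# Transporting Policies to Scale with Tunable Soft Experiments: Completeness Results under Equilibrium Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy applied to a whole population changes the conditions under which its members act. The completeness results for soft transportability exclude such feedback and reduce soft interventions to atomic ones. We study finite, positive causal models with latent confounders whose mechanisms depend continuously on population distributions, possibly through cycles and with several equilibria. Here the reduction fails, and a soft experiment has a new use. It can be tuned until a source population displays the aggregates that the new policy would create in the target. We call this *staging*.

We prove that, when the experiments record all variables and equilibria, staging, c-factor identification and a fixed-point computation recover every transportable unconditional effect. We then give a polynomial-time graphical criterion. It is necessary and sufficient for fixed protocols, small pilots and saturation lotteries. It is also necessary and sufficient for history-dependent assignment if one variable is tuned or the aggregates are nested, and sufficient otherwise. Necessity persists when feedback is arbitrarily weak and agents maximize expected payoffs. Finally, when the criterion holds and equilibria are unique, finitely many adaptively chosen runs give the exact effect under acyclic feedback, and the error decays geometrically under weak cyclic feedback.

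## 1 Introduction

Experiments are run to decide what should be done for everyone. Yet a treatment given to a few people and the same treatment given to all are different interventions. Trained workers displace untrained ones [11], vaccination protects the unvaccinated [12], and people adapt once a rule is in force [9]. Such equilibrium responses are a main obstacle to scaling up the findings of randomized trials [10].

Transportability theory describes how evidence from several domains can be combined [2, 3]. Correa and Bareinboim [1] extended it to soft interventions, gave a complete algorithm, and showed that the soft problem reduces to the atomic one. Their analysis assumes that a policy leaves every mechanism it does not replace unchanged.

Other work allows units to interact. Saturation designs [11, 12] and local experiments in equilibrium [13] identify effects in particular structures. Sherman and Shpitser [14] give complete identification in chain graph models within one domain. Weinstein and Blei [15] let variables depend on distributions of lower-level variables. Graphical transport rules have been proposed for networks [16] and for equilibrium systems [17]. To our knowledge, none of these characterizes what tunable experiments in several domains reveal about a policy that has never been run at scale.

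Consider schooling $W$, a voucher $X$, enrolment in training $B$, and employment $Y$. The diagram has edges $X\to B\to Y$ and $X\leftrightarrow B$, and $W$ points to all three variables. Enrolment responds to the employment rate $p$, and hiring responds to the trained share $c$. To evaluate a voucher policy $\sigma(x\mid w)$ in region $\pi^*$, we have:

1. observational data from $\pi^*$;
2. a region $\pi^1$ with the same hiring mechanism, where training can be allocated by lottery at any share $c$;
3. a region $\pi^2$ with the same enrolment mechanism, where jobs can be allocated by lottery at any rate $p$, and where a small pilot randomizes vouchers.

The policy is run in none of these regions. Still, its equilibria are exactly the solutions $(c,p)$ of

$$
\begin{aligned}
c&=\sum_{w,x}P^*(w)\,\sigma(x|w)\,P^2_p(B{=}1\mid w,do(x)),\\
p&=\sum_{w,x,b}P^*(w)\,\sigma(x|w)\,P^2_p(b\mid w,do(x))\,P^1_c(Y{=}1\mid w,b).
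\end{aligned}\tag{1}
$$

Atomic experiments would not suffice. In $\pi^1$ they reach only $c=0$ and $c=1$, and hiring can be altered near an intermediate share without changing any recorded law. The same holds for any finite list of shares fixed in advance.

In general the aggregates cannot be set directly. They must be produced through mechanisms that are confounded, differ between domains, and respond to further aggregates. Our contributions are as follows.

1. **Reduction to staging.** For any collection of the experiments defined in Section 2, every transportable effect is given by a system like (1) (Theorem 1).
2. **Algorithmic solution.** A polynomial-time algorithm is sound for all these experiments. It is complete unless an experiment tunes history-dependent rules for several variables and the aggregates are not nested (Theorems 2 and 3).
3. **Finitely many runs.** When the algorithm succeeds and equilibria are unique, a short adaptive sequence of runs is exact under acyclic feedback and converges geometrically under weak feedback (Theorem 4).
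4. **Graphical characterization.** In the complete cases, failure has a graphical description. Assuming weak feedback and rational agents does not remove any failure (Corollaries 1 and 2).

**Preliminaries.** The $n$ variables $\mathbf V$ have finite state spaces and a fixed temporal order. Directed edges of the diagram $\mathcal G$ respect this order, and so do the inputs of all policies run at scale. Each bidirected edge carries its own independent latent variable, and each mechanism has private noise.

The target policy $\sigma$ replaces the mechanisms of $\mathbf X$ by known kernels $\sigma_X$. In the resulting graph $\mathcal G_\sigma$, each $X\in\mathbf X$ has its policy inputs as parents and has no bidirected edges. We write $An(\mathbf S)$ for $\mathbf S$ together with its ancestors in $\mathcal G_\sigma$.

A set is *c-connected* if its bidirected edges connect it, and *c-components* are maximal c-connected sets. The *c-factor* of $\mathbf C$ is $Q[\mathbf C]=P(\mathbf c\mid do(\mathbf v\setminus\mathbf c))$. A *hedge* for a c-connected $\mathbf C$ is a c-connected $\mathbf H\supsetneq\mathbf C$ in $\mathcal G$ whose members are all ancestors of $\mathbf C$ in $\mathcal G_{[\mathbf H]}$. We use two known facts [4, 5].

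- **(F1)** $Q[\mathbf C]$ is the product of the c-factors of the c-components of $\mathbf C$. If $B$ has no child in $\mathbf C$, then $\sum_bQ[\mathbf C]=Q[\mathbf C\setminus B]$. An ancestrally closed set $\mathbf N$ has law $Q[\mathbf N]$.
- **(F2)** Let $Q[\mathbf V]>0$, and let $\mathbf C$ be c-connected and disjoint from $\mathbf T$. The polynomial-time procedure IDENTIFY expresses $Q[\mathbf C]$ in terms of $Q[\mathbf V\setminus\mathbf T]$ if every hedge for $\mathbf C$ meets $\mathbf T$. Otherwise it fails.

All proofs are in the appendices.

## 2 Transporting Policies to Scale

Populations are infinite, so a single unit has no influence on them. Each domain $\pi^k$ has a set $\Delta^k$ of variables at which it may differ from the target $\pi^*$, and $\Delta^*=\emptyset$.

**Definition 1 (Feedback model).** Fix a family $\mathbb A$ of subsets of $\mathbf V$, called *aggregates*. For each $V$, fix the subfamily $\mathbb A(V)$ to which $V$ *responds*. A *state* $\mu$ assigns a distribution $\mu_{\mathbf A}$ to each $\mathbf A\in\mathbb A$.

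In a *model*, the mechanism of $V$ in $\pi^k$ is a kernel $P^k(v\mid \mathbf{pa}_V,\mathbf u_V,\mu)$. It is continuous in $\mu$ and depends only on the aggregates in $\mathbb A(V)$. If $V\notin\Delta^k$, this kernel and the laws of the latent parents of $V$ are those of $\pi^*$. Freezing $\mu$ gives ordinary causal models with c-factors $Q^k_\mu$, and we require $Q^k_\mu[\mathbf V]>0$.

Write $\mathbb A(\mathbf C)=\bigcup_{V\in\mathbf C}\mathbb A(V)$. A domain with a policy sends each state $\mu$ to the marginals, on the aggregates, of its law at $\mu$. A fixed point of this map is an *equilibrium*. One exists by Brouwer's theorem. Equilibria of $\pi^*$ under $\sigma$ are *target equilibria*.

Distances $\|\cdot\|$ are in total variation, maximized over aggregates. A model has *strength* at most $L$ if each mechanism is $L_V$-Lipschitz in $\mu$, uniformly in the domain and its other arguments, and $\sum_VL_V\le L$. Coupling the variables in order shows that every frozen law is then $L$-Lipschitz in $\mu$. So equilibria are unique when $L<1$.

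**Definition 2 (Experiment).** An experiment $e$ specifies:

- a domain $\pi^k$;
- a set $\mathbf R$ governed by a known fixed *protocol*, and a subset $\mathbf X_e\subseteq\mathbf R\cap\mathbf X$ on which the protocol is $\sigma$;
- a set $\mathbf Z$ of *levers*, disjoint from $\mathbf R$, and a type, *lottery* or *tailored*;
- a family of *pilots* $\mathbf T\subseteq\mathbf V$, which includes $\mathbf R\cup\mathbf Z$.

A *tuning* $\tau$ is a distribution over pure rules, drawn independently for each unit. In a lottery, a pure rule sets the levers to constants. In a tailored experiment, it sets each lever to a function of the earlier variables.

The *data* of $e$ list every tuning $\tau$, every equilibrium $\mu$ under it, and the tables $Q^k_\mu[\mathbf V\setminus\mathbf T]$ for all pilots $\mathbf T$.

A pilot treats a negligible fraction of the units. It assigns $\mathbf T$ by a known policy of full support and leaves their other variables to nature, so it does not move $\mu$. Observational studies, small trials and fixed soft interventions at scale are all lotteries with $\mathbf Z=\emptyset$.

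**Definition 3 (Transportability at scale).** The *effect* of $\sigma$ on $\mathbf Y$ is the set of laws of $\mathbf Y$ at the target equilibria. It is *transportable* if any two models with the same state spaces, policy, protocols and data have the same effect.

As in the completeness proofs of [1], the problem instance fixes the inputs of the policies but not their kernels or the state spaces. A negative answer means that transport fails for some choice of these.

By (F1), at a frozen state any set $\mathbf S$ has target law

$$
P^*_\mu(\mathbf s;\sigma)=\sum_{An(\mathbf S)\setminus\mathbf S}\ \prod_{\mathbf C}Q^*_\mu[\mathbf C]\prod_{X\in\mathbf X\cap An(\mathbf S)}\sigma_X,\tag{2}
$$

where $\mathbf C$ ranges over the c-components of $An(\mathbf S)\setminus\mathbf X$.

The *relevant* aggregates form the smallest family $\mathbb S$ that contains $\mathbb A(An(\mathbf S)\setminus\mathbf X)$ for every $\mathbf S\in\mathbb S\cup\{\mathbf Y\}$. The components appearing in (2) for these sets $\mathbf S$ are *required*.

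**Definition 4 (Exposing and staging).** An experiment *exposes* $\mathbf C$ if $\mathbf C\cap\Delta^k=\emptyset$ and some pilot avoids $\mathbf C$ and meets every hedge for $\mathbf C$. It *stages* $\mathbb B\subseteq\mathbb A$ if, for every model and every target equilibrium $\mu^*$, some tuning has an equilibrium that agrees with $\mu^*$ on $\mathbb B$.

**Theorem 1 (Reduction to staging).** *For any finite collection of experiments, the effect is transportable if and only if every required component $\mathbf C$ is exposed by an experiment that also stages $\mathbb A(\mathbf C)$. In that case the effect is obtained as follows.*

1. *Tabulate each required $Q^*_\mu[\mathbf C]$ at the states reached by its experiment.*
2. *Keep the tuples $(\mu_{\mathbf A})_{\mathbf A\in\mathbb S}$ at which all these factors are tabulated and (2) returns $\mu_{\mathbf A}$ for every $\mathbf A\in\mathbb S$.*
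3. *Evaluate (2) for $\mathbf Y$ at the tuples kept.*

Different components may come from different domains, and no domain has to reproduce the whole target equilibrium. The analyst also does not need to know in advance which tuning is the right one.

## 3 A Complete Algorithm for Transportability at Scale

It remains to decide staging from the diagram. Fix an experiment $e$, and work in $\mathcal G_\sigma$. Apart from the levers, the mechanisms in $e$ can differ from those of the target only on

$$\mathbf D_e=(\Delta^k\cup\mathbf X\cup\mathbf R)\setminus\mathbf X_e .$$

For an aggregate $\mathbf A$, let $\mathbf O_{\mathbf A}$ be the smallest superset of $\mathbf A$ that contains the parents of each of its non-levers.

A variable $H$ is a *leak* of a set $\mathbf O$ if there are a lever $Z\in\mathbf O$ and a path $H\leftrightarrow B_1\leftrightarrow\dots\leftrightarrow B_l$, with $l\ge1$, such that

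- $H\in An(Z)$,
- every $B_i$ lies in $\mathbf O\setminus\mathbf Z$, and
- $B_l$ comes after $Z$.

In the target, such a lever may depend on a latent variable that the experimenter can reconstruct only after the lever has been set.

**Definition 5 (Closure).** The closure of $\mathbb B\subseteq\mathbb A$ is the least pair $(\mathbb B^+,\mathbf O)$ with $\mathbb B\subseteq\mathbb B^+$ that obeys the rules below. Here $\mathbf F=\big(\mathbf O\cup\bigcup_{\mathbf A\in\mathbb B^+}\mathbf O_{\mathbf A}\big)\setminus\mathbf Z$.

1. $\mathbb A(\mathbf F\setminus\mathbf X)\subseteq\mathbb B^+$.
2. If $\mathbf A\in\mathbb B^+$ and $\mathbf O_{\mathbf A}$ contains a lever, then $\mathbf O_{\mathbf A}\subseteq\mathbf O$.
3. $\mathbf O$ contains the parents of its non-levers.
4. If $e$ is tailored, $\mathbf O$ contains each of its leaks that is not a lever.

**Definition 6 (Clear family).** $\mathbb B$ is *clear* in $e$ if $\mathbf F\cap\mathbf D_e=\emptyset$ and the following holds.

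- *Lottery:* for each $\mathbf A\in\mathbb B^+$, no variable in $\mathbf O_{\mathbf A}\setminus\mathbf Z$ lies in $An(\mathbf O_{\mathbf A}\cap\mathbf Z)$ or has a bidirected edge to that set.
- *Tailored:* no lever is a leak of $\mathbf O$.

Call $e$ *regular* if it is a lottery, or has a single lever, or $\mathbb A$ is totally ordered by inclusion. The last case includes models with a single mean field.

**Theorem 2 (Staging criterion).** *If $\mathbb B$ is clear in $e$, then $e$ stages $\mathbb B$. If $e$ is regular, the converse holds.*

With one aggregate, one domain and no feedback, staging is close to sequential causal imitation. The leak rule and the chain of masked latents in its proof adapt ideas of Kumor, Zhang and Bareinboim [8]. Theorem 2 must also handle domain discrepancies, several marginals at once, and mechanisms that react to the marginals being matched.

---

**Algorithm 1** SCALE-TR

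**Input:** the diagram with its aggregates and discrepancies, the inputs of $\sigma$, the outcome $\mathbf Y$, and the experiments.

1. Compute the relevant aggregates and the required components.
2. For each required $\mathbf C$, search for an experiment $e$ and a pilot $\mathbf T$ of $e$ such that $\mathbf C\cap(\Delta^k\cup\mathbf T)=\emptyset$, IDENTIFY obtains $Q[\mathbf C]$ from $Q[\mathbf V\setminus\mathbf T]$, and $\mathbb A(\mathbf C)$ is clear in $e$.
3. If some search fails, return FAIL.
4. Return the fixed-point system of Theorem 1.

---

**Theorem 3 (SCALE-TR completeness).** *SCALE-TR runs in polynomial time. Whenever it returns a system, that system gives the effect. If all experiments are regular, it returns FAIL only when the effect is not transportable.*

Definition 2 offers a continuum of tunings, but few of them need to be tried. A *run* reports the equilibrium and the exact pilot tables for one tuning.

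Give a relevant aggregate $\mathbf A$ rank $0$ if $\mathbb A(An(\mathbf A)\setminus\mathbf X)$ is empty. Otherwise its rank is one more than the largest rank in that family. Feedback is *acyclic* if all these ranks are finite.

**Theorem 4 (Adaptive runs).** *Suppose SCALE-TR succeeds and every tuning has a unique equilibrium.*

*(a) If feedback is acyclic with ranks at most $r$, then $r+2$ adaptively chosen runs per required component determine the effect exactly.*

*(b) If the strength is at most $L<1/5$, then $t+1$ such runs per required component determine the law of $\mathbf Y$ to within $L\big(4L/(1-L)\big)^t$.*

Each new tuning solves a linear program. The iteration in (b) is similar in spirit to repeated retraining in performative prediction [18].

## 4 Graphical Characterization

The failures of SCALE-TR can be read from the diagram.

**Corollary 1.** *Let all experiments be regular. The effect is not transportable if and only if there is a required component $\mathbf C$ such that, for every experiment $e$ and each of its pilots $\mathbf T$, one of the following holds:*

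*(i) $\mathbf C$ meets $\Delta^k$;*

*(ii) $\mathbf C$ meets $\mathbf T$;*

*(iii) some hedge for $\mathbf C$ avoids $\mathbf T$;*

*(iv) $\mathbb A(\mathbf C)$ is not clear in $e$.*

Without aggregates, (iv) never holds, and we recover the characterization of [1] for unconditional effects.

In the training example, the required components are $\{W\}$, $\{B\}$ and $\{Y\}$. The aggregate $\{B\}$ is the lever in $\pi^1$, and $\{Y\}$ is the lever in $\pi^2$. Each is clear in its experiment, which gives (1).

Now let hiring respond to *who* is trained, that is, to the aggregate $\{W,B\}$. A lottery in $\pi^1$ fails even if $W\notin\Delta^1$, because $W$ is an ancestor of the lever. Tailored assignment of $B$ succeeds exactly when $W\notin\Delta^1$. Thus tailored experiments are strictly stronger than lotteries, which are strictly stronger than atomic experiments.

One might hope to escape these failures by assuming that the feedback comes from optimizing agents. Call a mechanism a *best response* if $V$ is the almost surely unique maximizer of a payoff that is affine in the aggregates $\mathbb A(V)$. The payoff may depend on the parents, the latents and a private taste shock. Such payoffs are expected payoffs from meeting random members of the population.

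**Corollary 2 (Weak feedback and rational agents).** *Let all experiments be regular, and suppose SCALE-TR fails. For every $L>0$, there are two models of strength at most $L$, whose natural mechanisms are all best responses, that have the same data and different effects.*

In particular, the criterion is unchanged if every equilibrium is assumed to be unique.

Regularity cannot simply be dropped from Theorem 2. Take levers $Z_1,Z_2$, a later variable $B\notin\mathbf D_e$ that responds to nothing, the single edge $Z_1\leftrightarrow B$, and aggregates $\{Z_1\}$ and $\{Z_2,B\}$. A lottery stages both aggregates, and hence so does a tailored experiment. Yet $Z_1$ is a leak of their union.

## 5 Conclusions

Under population feedback, soft experiments carry information that atomic experiments lack, because they can recreate in one domain the conditions that a policy would produce in another. Theorem 1 shows that staging, together with c-factor identification, accounts for all transport in this model. For regular experiments the condition is graphical and can be checked in polynomial time.

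One case remains open. For tailored experiments with several levers and non-nested aggregates, Theorem 1 is exact but our graphical test is only sufficient. We have not treated conditional effects or sampling error.

## A Proofs for Section 2

### A.1 Extensions

We build models by adding coordinates to variables. A model $\mathcal M$ *extends* $\mathcal N$ if each variable has an old part and a new part, generated as follows.

- Old parts are generated as in $\mathcal N$, from old parts, old latents and the old marginals of the state.
- New parts may read the parents, the variable's own old part and its aggregates. They use only new, independent latents and noise.

This applies to policies and protocols as well. An independent product of models extends each of its factors.

**Lemma 1.** *Let $\mathcal M$ extend $\mathcal N$; positivity is not needed. The old marginal of an equilibrium law of $e$ in $\mathcal M$ is an equilibrium law of $e$ in $\mathcal N$, under some tuning. Target equilibria project to target equilibria, and each target equilibrium of $\mathcal N$ is such a projection.*

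*Proof.* Freeze the state. Condition on the pure rule and on the new latents and noise. By induction along the order, the new part of each variable is a function of old parts up to that variable. So the old part of each lever is a function of earlier old parts, and it is constant in a lottery.

Removing the conditioning gives a tuning of $\mathcal N$ that is independent of the old latents and noise and generates the old marginal. The equilibrium equations pass to marginals. The same argument applies to the target.

Finally, the states that project to a given target equilibrium of $\mathcal N$ form a nonempty compact convex set. The target map preserves this set, so Brouwer's theorem applies. ∎

### A.2 Proof of Theorem 1

**Sufficiency.** By exposure and (F2), the data give $Q^k_\mu[\mathbf C]=Q^*_\mu[\mathbf C]$ at every recorded state. This factor depends only on $\mathbb A(\mathbf C)\subseteq\mathbb S$. By staging, the restriction to $\mathbb S$ of every target equilibrium is kept.

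Conversely, suppose a tuple is kept. By (2), the target map preserves the set of states that extend it. Brouwer's theorem gives a target equilibrium in that set.

**Necessity.** Suppose no experiment both exposes the required component $\mathbf C$ and stages $\mathbb A(\mathbf C)$. Let $\mathbf C$ be a component of $An(\mathbf S)\setminus\mathbf X$, where $\mathbf S\in\mathbb S\cup\{\mathbf Y\}$. We construct models $\mathcal M_s$ for $s\in\{0,1\}$. Parity along a hedge comes from [6], and the need for positive witnesses was stressed in [7]. Bits are added modulo 2, and the *sign* of a bit $b$ is $(-1)^b$.

*Step 1: amplitudes.* Let $E$ be the set of experiments that expose $\mathbf C$. For each $e\in E$, choose a model $\mathcal N_e$ and a target equilibrium $\nu^e$ with which no equilibrium of $e$ agrees on $\mathbb A(\mathbf C)$. The equilibria of $e$, over all tunings, form a compact set. So there is $\eta>0$ such that each of them is at distance at least $\eta$ from $\nu^e$ on $\mathbb A(\mathbf C)$.

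Both $\mathcal M_s$ extend the product of the $\mathcal N_e$, which is the one-point model if $E=\emptyset$. Let $\mu^e$ be the marginal of a state on the factor $\mathcal N_e$. Fix $0<\kappa<1$. For $V\in\mathbf C$, put

$$a_V(\mu)=\kappa\prod_{\mathbf A\in\mathbb A(V)}\prod_{e\in E}\varphi(\mu^e_{\mathbf A}-\nu^e_{\mathbf A}).$$

Here each $\varphi$ is smooth with values in $[0,1]$, equals $1$ at $0$, and vanishes at distance at least $\eta$ from $0$. In a domain with $V\in\Delta^k$, use $a_V=0$ instead.

By Lemma 1, $\prod_{V\in\mathbf C}a_V$ vanishes at every equilibrium of every $e\in E$. It is positive at a target equilibrium that projects to all the $\nu^e$.

*Step 2: hedge bits.* Let $\mathbf H_1,\dots,\mathbf H_m$ be all the hedges for $\mathbf C$; possibly $m=0$. Each of them meets $\mathbf X$. Otherwise it would be a c-connected subset of $An(\mathbf S)\setminus\mathbf X$ larger than $\mathbf C$.

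For each $j$, choose bidirected edges forming a spanning tree of $\mathbf H_j$ with $\mathbf C$ contracted to a point. Put a fair latent bit on each of these edges. Let each $W\in\mathbf H_j\setminus\mathbf C$ choose one child in $\mathbf H_j$, and give $W$ a new coordinate $w^j$.

For $V\in\mathbf H_j$, let $t_j(V)$ be the sum of the tree bits at $V$ and of the bits $w^j$ of the variables that chose $V$. In every domain, the natural mechanisms set $w^j=t_j(W)$. Each tree bit occurs twice in $\sum_{V\in\mathbf H_j}t_j(V)$, and each $w^j$ occurs once. Hence, under any intervention,

$$d_j:=\sum_{V\in\mathbf C}t_j(V)=\sum_{W\in\mathbf H_j\setminus\mathbf C}\big(w^j+t_j(W)\big).$$

So $d_j=0$ when no variable of $\mathbf H_j$ is intervened on.

Let $\sigma$ draw its hedge bits as fresh fair bits. In the target, only the terms with $W\in\mathbf X$ survive in the last sum, and the fresh bit of the last such $W$ occurs exactly once. So in the target the $d_j$ are independent fair bits.

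Under the natural mechanisms, the bits $w^j$ determine the tree bits, leaf by leaf. There are equally many of each, so the hedge bits are jointly uniform.

*Step 3: signal bits.* Take a bidirected spanning tree of $\mathbf C$. Each of its edges carries a fair *pad* bit and a uniform vector in $\{0,1\}^m$. One variable $V_0\in\mathbf C$ privately draws a further uniform vector. Each $V\in\mathbf C$ draws a private bit $\epsilon_V$ with expected sign $a_V(\mu)$.

If all vectors seen by $V$ equal the same $r$, then $V$ outputs

$$b_V=\epsilon_V+\sum_jr_jt_j(V)+(\text{sum of the pads at }V),$$

and $V_0$ adds $s+\sum_jr_j$ to this. Otherwise $V$ outputs a fresh fair bit.

Condition on the hedge bits and their latents. If the $|\mathbf C|$ vectors are not all equal, some output is fresh, and the pads make $b$ uniform. They are all equal with probability $2^{-m(|\mathbf C|-1)}$. In that case $b$ is uniform subject to

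$$\sum_V b_V=s+\sum_V\epsilon_V+\sum_jr_j(d_j+1).$$

Averaging over $r$ and the $\epsilon_V$ gives the conditional law

$$2^{-|\mathbf C|}\Big(1+(-1)^{s+\sum b_V}\,\gamma(\mu)\,\mathbf 1[d_1=\dots=d_m=1]\Big),\qquad \gamma=2^{-m(|\mathbf C|-1)}\prod_{V\in\mathbf C}a_V.\tag{3}$$

This law is positive, and all its proper marginals are uniform.

*Step 4: reaching $\mathbf Y$.* Copy each $b_V$ along a directed path of $\mathcal G_\sigma$ to $\mathbf S$, using separate coordinates and flipping the bit with probability $1/4$ at each step. At variables in $\mathbf X$, the policy does the copying and the natural mechanism outputs a fair bit. Protocols are uniform on all new coordinates, except where they must equal $\sigma$.

By (3), the sum of the arriving copies has target expected sign $(-1)^s\beta\gamma(\mu)$, for a constant $\beta>0$.

By relevance, there are sets $\mathbf S_0=\mathbf Y,\dots,\mathbf S_q=\mathbf S$ and variables $W_i\in An(\mathbf S_{i-1})\setminus\mathbf X$ with $\mathbf S_i\in\mathbb A(W_i)$. For $i=q,\dots,1$, give $W_i$ a new bit. Its expected sign is $\kappa$ times the expected sign, under $\mu_{\mathbf S_i}$, of what arrives at $\mathbf S_i$. Copy this bit to $\mathbf S_{i-1}$ in the same way.

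At every target equilibrium, what arrives at $\mathbf Y$ then has expected sign $(-1)^s\beta'\gamma(\mu)$, with $\beta'>0$. This is positive at some equilibrium of $\mathcal M_0$ and at no equilibrium of $\mathcal M_1$. So the effects differ. Both models are positive by Steps 2 to 4.

*Step 5: equal data.* No hedge bit or signal bit reads a signal bit, and the remaining mechanisms do not involve $s$. So by (3), $Q^k_\mu[\mathbf V\setminus\mathbf T]$ does not depend on $s$ in any of these cases:

- $\mathbf C$ meets $\Delta^k$ or $\mathbf T$;
- some hedge avoids $\mathbf T$;
- $\gamma(\mu)=0$.

For $e\notin E$, all tables therefore agree at every state. For $e\in E$, they agree at every equilibrium of either model, by Step 1. Whether $\mu$ is an equilibrium under $\tau$ depends on the model only through $Q^k_\mu[\mathbf V\setminus(\mathbf R\cup\mathbf Z)]$, which is one of these tables. So each experiment has the same equilibria and the same data in both models. ∎

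## B Proofs for Section 3

### B.1 Clear families are staged

Call a tuning *admissible* for $\mathbb B$ if it reads only variables in $\mathbf O$. Under such a tuning, the laws of the aggregates in $\mathbb B^+$ involve only the tuning and the mechanisms of $\mathbf F$. If $\mathbb B$ is clear, these mechanisms respond only to $\mathbb B^+$.

**Lemma 2.** *Let $\mathbb B$ be clear, and let $\mu^*$ be a target equilibrium. There is an admissible tuning $\tau^*$ such that, at every state agreeing with $\mu^*$ on $\mathbb B^+$, each $\mathbf A\in\mathbb B^+$ has law $\mu^*_{\mathbf A}$ in $e$.*

*Proof.* Let $P$ and $Q$ denote the law and c-factors of the target under $\sigma$ at $\mu^*$. At the states in question, the variables in $\mathbf F$ have the same mechanisms and latent laws in $e$ as in this target model. If $\mathbf O_{\mathbf A}$ contains no lever, its law is $Q[\mathbf O_{\mathbf A}]$ in both.

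*Lottery.* Let $\tau^*=P(\mathbf z)$. In the target, $\mathbf O_{\mathbf A}\cap\mathbf Z$ is a function of the latents and noise of its ancestors. By clearness, these are independent of the latents and noise of $\mathbf O_{\mathbf A}\setminus\mathbf Z$. So $\mathbf O_{\mathbf A}$ has law $P(\mathbf o_{\mathbf A}\cap\mathbf z)\,Q[\mathbf O_{\mathbf A}\setminus\mathbf Z]$ both in the target and in $e$.

*Tailored.* Draw each lever $Z\in\mathbf O$ from $P(z\mid\mathbf o_{<Z})$, and choose arbitrarily on null histories. Put $\mathbf J=\mathbf O\setminus\mathbf Z$. In $e$, the law of $\mathbf O$ is

$$Q[\mathbf J]\prod_{Z\in\mathbf O\cap\mathbf Z}P(z\mid\mathbf o_{<Z}).\tag{4}$$

Fix $B\in\mathbf J$, and let $\mathbf N=\mathbf J_{\le B}\cup An(\mathbf O_{<B}\cap\mathbf Z)$. This set is ancestrally closed, contains $\mathbf O_{\le B}$, and has $B$ as its last member.

Let $\mathbf K$ be the c-component of $B$ in $\mathbf J_{\le B}$. A bidirected neighbour of $\mathbf K$ in $\mathbf N\setminus\mathbf J_{\le B}$ would be a leak outside $\mathbf J$. Rule 4 and clearness exclude this. So $\mathbf K$ is also a c-component of $\mathbf N$. By (F1), on the support of $P$,

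$$P(b\mid\mathbf n\setminus b)=\frac{Q[\mathbf K]}{Q[\mathbf K\setminus B]}=\frac{Q[\mathbf J_{\le B}]}{Q[\mathbf J_{<B}]}.$$

The right side depends only on $\mathbf o_{\le B}$, so it equals $P(b\mid\mathbf o_{<B})$. Multiplying along $\mathbf O$ shows that (4) equals $P(\mathbf o)$ on the support of $P$. Both are probability distributions, so they are equal. ∎

Apply Brouwer's theorem to the states that agree with $\mu^*$ on $\mathbb B^+$. This gives an equilibrium under $\tau^*$ among them, and proves the first half of Theorem 2.

### B.2 For regular experiments, staged families are clear

Let $\mathbb F$ be a finite family of subsets of $\mathbf V$. Say that $e$ *misses* $\mathbb F$ if, for every $L\in(0,1)$, there is a model of strength at most $L$ with the following property: no equilibrium law of $e$ matches the target equilibrium law on all sets of $\mathbb F$. These models need not be positive. By compactness, the mismatch is always at least some *gap* $\eta>0$.

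Positivity can be restored afterwards. Mix every mechanism, policy and protocol with the uniform distribution at rate $\delta$. For each tuning, and in the target, the equilibrium law moves by at most $n\delta/(1-L)$. So the gap survives for small $\delta$. Thus an experiment that misses $\mathbb B$ does not stage it.

**Lemma 3.** *The experiment $e$ misses $\mathbb F$ in each case below. Throughout, $B$ and the $B_i$ are non-levers that lie in sets of $\mathbb F$. In (b) to (e) they are outside $\mathbf D_e$.*

*(a) $B\in\mathbf D_e$.*

*(b) $H$ is a parent of $B$, and $e$ misses the family obtained by adding $H$ to every set containing $B$.*

*(c) $B\notin\mathbf X$ responds to $\mathbf A$, and $e$ misses $\mathbb F\cup\{\mathbf A\}$.*

*(d) $e$ is a lottery, some set contains both $B$ and a lever $Z$, and $B$ equals or has a bidirected edge to some $H\in An(Z)$.*

*(e) $e$ is tailored, $Z$ is a lever, $H\in An(Z)$, and $H\leftrightarrow B_1\leftrightarrow\dots\leftrightarrow B_l$ is a path with $B_l$ after $Z$. Each $B_i$ shares a set of $\mathbb F$ with $Z$. Either $H$ is a lever, or $e$ misses the family obtained by adding $H$ to every set containing $Z$.*

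*Proof.* (a) Give $B$ one bit and make everything else constant. Let the bit be $0$ in the target and $1$ in $e$. This is allowed, because $B$ is generated in $e$ by a different protocol, by a natural mechanism that $\sigma$ replaces, or by a mechanism in $\Delta^k$.

In the other cases we describe new coordinates as they are generated in the target. At variables in $\mathbf X$, they are computed by $\sigma$. At other variables, they are computed by the same mechanism in all domains. The natural mechanisms of $\mathbf X$, and protocols not required to equal $\sigma$, output constants. So every non-lever outside $\mathbf D_e$ follows the description in $e$ as well. We use Lemma 1 to pass to old marginals.

(b) Extend the given model by letting $B$ show a copy of the old value of $H$. A match on $\mathbb F$ then gives an old match on the enlarged family, which is impossible.

(c) Let $\nu$ be the old target equilibrium. Give $B$ a bit that equals $1$ with probability $\kappa\|\mu^{\rm old}_{\mathbf A}-\nu_{\mathbf A}\|$. This adds at most $\kappa$ to the strength. The bit is $0$ in the target. So a match on $\mathbb F$ forces $\mu^{\rm old}_{\mathbf A}=\nu_{\mathbf A}$, and hence an old match on $\mathbb F\cup\{\mathbf A\}$.

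(d) Start from the one-point model. Let $B$ and $H$ show the same fair bit, and copy it from $H$ to $Z$ along a directed path. The bits at $B$ and $Z$ always agree in the target. Under a lottery they agree with probability $1/2$.

(e) We use a one-time authentication tag [19]. Its masks are added over the integers, so that it can be checked from separate marginals.

Suppose first that $H$ is not a lever. Take a model with gap $\eta$ for the enlarged family, and let $\mathcal H$ be the state space of $H$ in it. On the successive edges of the path, place tables

$$u_1:\mathcal H\to\{-1,1\},\qquad u_2,\dots,u_l:\mathcal H\to\{1,\dots,N\},$$

with independent uniform entries. Put $u_{l+1}=0$.

Let $B_i$ show the table $b_i=u_i-u_{i+1}$, so that $\sum_ib_i=u_1$. Let $H$ show $(h,u_1(h))$, where $h$ is its old value, and copy this pair to $Z$ along a directed path. Write $(\hat h,t)$ for the pair at $Z$. Then

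$$\mathbb E[t\,u_1(\hat h)]=\sum_i\mathbb E[t\,b_i(\hat h)]$$

is determined by the marginals on $\mathbb F$, and it equals $1$ in the target. So at a matching equilibrium of $e$, we have $t=u_1(\hat h)$ almost surely.

Freeze that equilibrium and fix $x\in\mathcal H$. Consider the map that subtracts $2u_1(x)$ from each of $u_1(x),\dots,u_l(x)$ and leaves all other randomness unchanged. Let $\Omega_x$ be the event that the entries stay in range. The map is a measure-preserving involution of $\Omega_x$, and $\Pr(\Omega_x)\ge1-2l/N$.

The map preserves $b_1,\dots,b_{l-1}$. If $h\ne x$, it also preserves the tag shown by $H$. By induction along the order, it then preserves every variable before $B_l$, including $Z$. But it flips $u_1(x)$. Hence $\Omega_x\cap\{\hat h=x\ne h\}$ is a null event, and

$$\Pr(\hat h\neq h)\le 2l|\mathcal H|/N .$$

Choose $N$ so that this bound is below $\eta$. Every set containing $Z$ reveals $\hat h$, and $\hat h=h$ in the target. So the old marginals on the enlarged family are at distance less than $\eta$ from those of the target. This is a contradiction.

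If $H$ is a lever, use the same construction over the one-point model, with $N>2l$. In $e$ the tag is never shown. So the map preserves $Z$ on all of $\Omega_x$, which contradicts $t=u_1(\hat h)$. ∎

*End of the proof of Theorem 2.* Suppose the regular experiment $e$ stages $\mathbb B$. Start with $\mathbb F=\mathbb B$. Apply the enlargements in (b), (c) and (e) for as long as they change the family, adding each aggregate at most once. By Lemma 3, $e$ misses none of the resulting families. So cases (a) and (d), and the lever case of (e), never occur.

Let $\mathbb B'$ consist of the aggregates that entered the process. Each final set contains the parents of its non-levers, and none of these non-levers is in $\mathbf D_e$. In particular, the set grown from $\mathbf A\in\mathbb B'$ contains $\mathbf O_{\mathbf A}$. Define $\mathbf O'$ as follows.

- If $e$ is a lottery or has one lever, $\mathbf O'$ is the union of the final sets that contain a lever.
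- Otherwise the aggregates are nested, and $\mathbf O'$ is the set grown from the largest member of $\mathbb B'$. It is empty if $\mathbb B'$ is empty.

In both tailored cases, every member of $\mathbf O'$ shares a set with every lever of $\mathbf O'$. So (e) applies to each leak of $\mathbf O'$. That leak is therefore a non-lever and belongs to $\mathbf O'$.

Thus $(\mathbb B',\mathbf O')$ obeys rules 1 to 4 and contains the closure of $\mathbb B$. The absence of case (a) gives $\mathbf F\cap\mathbf D_e=\emptyset$. The absence of case (d), or of the lever case of (e), gives the remaining condition of Definition 6. ∎

### B.3 Proof of Theorem 3

Soundness and completeness follow from Theorems 1 and 2 and (F2). There are at most $n(|\mathbb A|+1)$ required components. Each closure needs at most $n+|\mathbb A|$ additions, and each addition is found by graph searches. IDENTIFY is called at most once for each component and pilot. ∎

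### B.4 Proof of Theorem 4

For each required $\mathbf C$, use the experiment found by SCALE-TR. Let $\mathbb B_{\mathbf C}$ be the family $\mathbb B^+$ in the closure of $\mathbb A(\mathbf C)$. A closure adds only ancestors of its aggregates, so $\mathbb B_{\mathbf C}\subseteq\mathbb S$. Fix a target equilibrium $\mu^*$.

Run $0$ uses any tuning. Let $\mu^{\mathbf C,t}$ be the equilibrium of run $t$. Let $m^t$ denote the laws obtained by inserting the factors measured in run $t$ into (2).

Write $g_\mu(\tau)$ for the laws of the aggregates in $\mathbb B_{\mathbf C}$ under $\tau$ at the frozen state $\mu$. This is linear in $\tau$. A run with equilibrium $\mu$ reveals the whole function $g_\mu$, through the table for $\mathbf R\cup\mathbf Z$.

(a) We show by induction that run $t$ agrees with $\mu^*$ on the members of $\mathbb B_{\mathbf C}$ of rank below $t$. This is vacuous for $t=0$. If it holds for $t$, then $m^t$ is exact on the relevant aggregates of rank at most $t$.

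Let $\mathbb B_t$ consist of the members of $\mathbb B_{\mathbf C}$ of rank at most $t$. This family is clear, because its closure lies inside that of $\mathbb A(\mathbf C)$. The mechanisms in its closure respond only to members of rank below $t$. So, for tunings admissible for $\mathbb B_t$, the measured function $g$ equals $g_{\mu^*}$ on $\mathbb B_t$.

By Lemma 2, one such tuning solves $g(\tau)=m^t$ on $\mathbb B_t$. Use any solution in run $t+1$. By Brouwer's theorem it has an equilibrium that agrees with $\mu^*$ on $\mathbb B_t$, and by assumption this is its only equilibrium. In run $r+1$, all required factors are exact.

(b) Let $\varepsilon_t\le1$ be the largest distance between $\mu^{\mathbf C,t}$ and $\mu^*$ on $\mathbb B_{\mathbf C}$, over all required $\mathbf C$. Each law in $m^t$ comes from a causal model whose mechanisms are evaluated at aggregates within $\varepsilon_t$ of $\mu^*$. So its error is at most $L\varepsilon_t$.

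For run $t+1$, choose an admissible $\tau$ that minimizes $\|g_{\mu^{\mathbf C,t}}(\tau)-m^t\|$ on $\mathbb B_{\mathbf C}$. The tuning of Lemma 2 shows that the minimum is at most $2L\varepsilon_t$. Hence $\|g_{\mu^*}(\tau)-\mu^*\|\le4L\varepsilon_t$.

The new equilibrium satisfies $\mu=g_\mu(\tau)$ on $\mathbb B_{\mathbf C}$. Therefore

$$\varepsilon_{t+1}\le L\varepsilon_{t+1}+4L\varepsilon_t .$$

So $\varepsilon_t\le(4L/(1-L))^t$, and the error for $\mathbf Y$ is at most $L\varepsilon_t$. ∎

## C Proofs for Section 4

Corollary 1 restates the failure condition in Theorem 3.

*Proof of Corollary 2.* In Appendix A.2, take the models $\mathcal N_e$ from Appendix B.2, with small strengths. Then choose $\kappa$ small. Strengths add over the factors and the new coordinates, so the total can be made at most $L$.

In these models, the state enters only through private bits of three kinds: the bits of Lemma 3(c), the bits $\epsilon_V$, and the bits at the variables $W_i$. We realize each of them as $\mathbf 1[\lambda(\mu)>0]$, where $\lambda$ is a privately drawn affine function and ties have probability zero.

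For Lemma 3(c), note that

$$\|\mu^{\rm old}_{\mathbf A}-\nu_{\mathbf A}\|=\sum_{\mathbf a}\big(\mu^{\rm old}_{\mathbf A}(\mathbf a)-\nu_{\mathbf A}(\mathbf a)\big)_+ .$$

Select each $\mathbf a$ with probability $\kappa$, and take $\lambda=\mu^{\rm old}_{\mathbf A}(\mathbf a)-\nu_{\mathbf A}(\mathbf a)-\xi$ with $\xi$ uniform on $[0,1]$. With the remaining probability, take $\lambda=-1$.

The other bits have expected sign $\kappa f(\mu)$ with $f$ smooth, and we use Barron's argument [20]. For a continuously differentiable $\psi$ and $|y|\le\rho$,

$$\psi(y)=\frac{\psi(\rho)+\psi(-\rho)}2+\frac12\int_{-\rho}^{\rho}\psi'(\xi)\,\mathrm{sgn}(y-\xi)\,d\xi .$$

Extend $f$ to a smooth function with compact support. By Fourier inversion, it is a superposition of functions $\cos(\omega\cdot\mu+\theta)$ with rapidly decaying weights. Apply the identity to each cosine. This writes $f$, on the set of states, as a signed mixture of functions $\mathrm{sgn}\,\lambda(\mu)$ with finite total mass.

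Absorb the signs of the weights into $\lambda$. For small $\kappa$, the mass of the mixture for $\kappa f$ is below $1$. Split the remaining probability equally between $\lambda=1$ and $\lambda=-1$. Replacing $\lambda$ by $-\lambda$ gives a bit with the required expected sign.

Finally, fix the parents, latents and other noise of a variable. Its value is then an injective function of some of these bits, and it ignores the rest. Give the value produced by the bits $(\beta_i)$ the payoff $\sum_i\beta_i\lambda_i(\mu)$, and give every other value the payoff $-1$. These payoffs are affine in the aggregates to which the variable responds. Their almost surely unique maximizer has $\beta_i=\mathbf 1[\lambda_i(\mu)>0]$, which is the original mechanism. ∎
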